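# A SHARP WORST-CASE RATE FOR $\ell_1$-CONSTRAINED PROJECTED GRADIENT METHODS WITH BOUNDED STEP SIZE GROWTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the self-adaptive projection method of Han, Jia, Song and Wang (2016 *Inverse Problems and Imaging* 10, 689–709), a step size exceeds its predecessor by at most a factor $1+\tau_n$. We show that bounded growth alone limits the worst-case rate to $1/N$. Given a growth factor $q$, a bound on the first step and a horizon $N$, we construct one normalized linear least squares problem on an $\ell_1$ ball such that every admissible step sequence leaves an optimality gap of at least $c/(q^{14}N)$ at each of the first $N$ iterates. The steps may be chosen with full knowledge of the problem, and descent is not required. The order in $N$ is optimal, and some power of $q$ is necessary. The example has very large dimension and radius. For fixed $q$, and for methods that never exceed the initial discrepancy, a second example gives the bound $N^{-1-o(1)}$ on the unit ball in polynomial dimension.

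## 1. Introduction

Let $F$ map a sequence space $\ell_2$ into a Hilbert space. A sparse approximate solution of $F(x)=y$ can be sought by solving

$$\min_{x\in B_R}D(x),\qquad D(x):=\|F(x)-y\|^2,\qquad B_R:=\{x:\|x\|_1\le R\}.\tag{1}$$

For linear $F$, Daubechies, Fornasier and Loris [5] proposed a projected gradient method and sped it up with long steps. Teschke and Borries [12] extended it to nonlinear $F$ through the iteration

$$x^{n+1}=P_R\big(x^n+t_nF'(x^{n+1})^*(y-F(x^n))\big),\tag{2}$$

where $P_R$ is the projection onto $B_R$. Han, Jia, Song and Wang [6] relaxed the test for accepting a step and started each search from the previous step size. Writing $t_n$ for their $\beta_{n+1}/r$ and omitting the stopping rule, their method reads as follows.

**Algorithm 1.1** The self-adaptive projection method of [6].

1. Fix $\delta,\mu,\rho\in(0,1)$, numbers $\tau_n\ge0$, a trial step $\gamma_0>0$ and $x^0\in B_R$.
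2. Try $t_n=\gamma_n,\mu\gamma_n,\mu^2\gamma_n,\dots$ until the point given by (2) satisfies
$$t_n\|F(x^{n+1})-F(x^n)\|^2\le(1-\delta)\|x^{n+1}-x^n\|^2.\tag{3}$$
3. If (3) also holds with $\rho$ in place of $1-\delta$, put $\gamma_{n+1}=(1+\tau_{n+1})t_n$. Otherwise put $\gamma_{n+1}=t_n$. Increase $n$ and return to 2.

The analysis in [6] assumes $\sum\tau_n<\infty$, which keeps the steps bounded. The value listed for the experiments is $\tau_n=0.9$, which permits geometric growth. How much can be gained by dropping summability, weakening (3), or choosing more cleverly when to enlarge the step?

We consider all these changes at once and retain only the bound on growth. For $q,T\ge1$, nonnegative steps $t_0,\dots,t_{N-1}$ are called *$(q,T)$-admissible* if

$$t_0\le T,\qquad t_n\le q\max\{1,t_{n-1}\}\quad(1\le n<N).\tag{4}$$

This covers Algorithm 1.1 with any bounded sequence $\tau_n$. Once the first step is bounded, it also covers the backtracking gradient method of Nesterov [11] and the adaptive method of Malitsky and Mishchenko [9].

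In our examples $F=K$ is a matrix with $\|K\|\le1$. The continuity and smoothness assumptions of [6, 12] then hold, and (2) becomes

$$x^{n+1}=P_R\big(x^n+t_nK^*(y-Kx^n)\big).\tag{5}$$

Our main result, Theorem 3.4, gives a problem with a minimizer $x^*$ and $\|x^0-x^*\|\le1$ on which all admissible steps satisfy

$$\min_{n\le N}D(x^n)-D(x^*)\ge\frac{c}{q^{14}N}.$$

Algorithm 1.1 already attains the order $1/N$ on linear problems, so none of the above changes improves its worst-case order. The cause is the combination of (4) with the projection. Without the projection, admissible steps with $q=4$ attain $N^{-2}$. Without (4), the projected method attains $N^{-1.27}$ (see Section 4).

The example depends on $q$, $T$ and $N$. Its dimension, radius and minimal discrepancy are large. Theorem 3.6 reduces the radius to one and the dimension to $N^{3+o(1)}$ for fixed $q=T$. It assumes $D(x^n)\le D(x^0)$ and loses a factor $N^{o(1)}$.

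The classical lower bound for first-order methods has order $N^{-2}$ [10]. Altschuler and Parrilo [1] showed that step sizes alone give gradient descent the rate $N^{-\log_2(1+\sqrt2)}$, and Bok and Altschuler [3] extended this to projected and proximal methods. Ma and Chen [8], Ye and Liu [13], and Jeong and Hong [7] then proved lower bounds for smooth convex functions, the last of which matches this rate. These bounds concern predetermined steps, and the hard function depends on the schedule. Adaptive rules can do better [15]. Lower bounds for certain deterministic adaptive rules appear in [16], again at rates faster than $1/N$. We know of no earlier bound of order $1/N$ for the class (4), whose steps may be exponentially large in $N$.

We borrow two ideas: a chain that activates one new coordinate per iteration [10], and the use of long steps to enlarge the error [8]. Under (4), a long step must be preceded by a run of fairly long ones, and such a run strongly amplifies a signal moving along a chain. The difficulty is that the times of these runs are unknown, and that short steps in between can erase the signal. Our new device stores the signal in a slowly decaying coordinate. Thresholds then release it into an unused chain whenever the next run begins.

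Section 2 contains two preliminary lemmas. Section 3 gives the examples and proves the lower bounds. Section 4 compares them with upper bounds, and Section 5 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $[\cdot]_+$ for the componentwise positive part, and $\mathbf 1$ for a vector of ones. A *ramp of order $s$* is an interval of step indices $\{p,\dots,p+s\}$ such that $t_{p+i}\ge q^i$ for $0\le i\le s$.

**Lemma 2.1.** *Let the steps satisfy (4) with $q>1$. Let $k<n\le N$ and $t_k\le q$.*

1. *If $i\ge k$, $s\ge1$ and $t_i>q^s$, then $i-s\ge k$ and $\{i-s,\dots,i\}$ is a ramp.*
2. *If $S:=\sum_{i=k}^{n-1}t_i>2q^{14}N$, then for some $s\ge14$ and $m\ge1$ the set $\{k,\dots,n-1\}$ contains $m$ disjoint ramps of order $s$, and $S\le m4^sq^{s+1}$.*

*Proof.* Suppose $i\ge k$ and $t_i>q^l$ with $l\ge1$. Then $i>k$, and (4) gives $\max\{1,t_{i-1}\}>q^{l-1}\ge1$. Thus $t_{i-1}>q^{l-1}$. Repeating this proves the first assertion.

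For the second, the steps not exceeding $q^{14}$ contribute less than $S/2$ to $S$. Let $I_s=\{k\le i<n:q^s<t_i\le q^{s+1}\}$. Since $\sum_{s\ge14}2^{-s}<1/2$, some $s\ge14$ satisfies $\sum_{i\in I_s}t_i\ge2^{-s}S$. Hence $|I_s|\ge2^{-s}q^{-s-1}S$. Each element of $I_s$ ends a ramp of order $s$. Keeping every $(s+1)$-st element, starting with the first, gives $m\ge|I_s|/(s+1)\ge2^{-s}|I_s|$ disjoint ramps. $\square$

Our matrices are indexed by the $d$ vertices of a finite forest. Each vertex $v$ has a *rate* $\lambda_v\in(0,1/2]$ and a *threshold* $\theta_v\in\mathbb R$. Each edge has a weight $\kappa_{uv}>0$, and we require

$$\sum_{u\sim v}\kappa_{uv}\le\lambda_v/2\quad\text{for every }v.\tag{6}$$

Let $H_{vv}=\lambda_v$, let $H_{uv}=-\kappa_{uv}$ on edges, and let all other entries vanish. By (6),

$$\frac12\sum_v\lambda_vw_v^2\le\langle Hw,w\rangle\le\frac34\|w\|^2.\tag{7}$$

Put $E(w)=\langle Hw,w\rangle+2\langle\theta,w\rangle$.

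To transfer the minimization of $E$ over $w\ge0$ to an $\ell_1$ ball, we add $M$ coordinates that carry the unused mass. For $x=(w,b)\in\mathbb R^d\times\mathbb R^M$, let $\sigma(x)$ be the sum of all its coordinates. Given $R,\nu>0$, set $\omega=1/(2\sqrt{d+M})$ and

$$Kx=\big(H^{1/2}w,\ \omega\sigma(x)\big),\qquad y=\big(-H^{-1/2}\theta,\ \omega R+\nu/\omega\big).\tag{8}$$

Then $\|K\|\le1$ by (7). For $w\ge0$ with $\|w\|_1\le R$, define

$$X(w)=\Big(w,\ \frac{R-\|w\|_1}{M}\mathbf 1\Big)\in B_R.$$

Since $\sigma(X(w))=R$, we have

$$D(X(w))=E(w)+D(X(0)),\qquad K^*(y-KX(w))=\nu\mathbf 1-(Hw+\theta,0).\tag{9}$$

**Lemma 2.2.** *Let $w\ge0$, $\|w\|_1\le R$ and $\|Hw+\theta\|_1\le\nu$. A step of (5) with size $t\ge0$ maps $X(w)$ to $X(w')$, where*

$$w'=[w-t(Hw+\theta)-\xi\mathbf 1]_+\tag{10}$$

*for some $\xi\ge-t\nu/M$. Moreover $\|w'\|_1\le\|w\|_1+t\nu$. If $\|w'\|_1<R$, then $|\xi|\le t\nu/M$.*

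*Proof.* By (9), the vector $h$ to be projected satisfies $h\ge X(w)$. Thus $h\ge0$ and $\|h\|_1\ge R$. The projection of such a vector is $[h-\alpha\mathbf 1]_+$, where $\alpha\ge0$ makes its $\ell_1$ norm equal to $R$ [5, Lemma 4.2]. Its last $M$ coordinates are equal. It is therefore $X(w')$, with $w'$ given by (10) and $\xi=\alpha-t\nu$.

If $\xi<0$, each of the last $M$ coordinates increases by $|\xi|$, so $M\xi=\|w'\|_1-\|w\|_1$. By (10), this negative number is at least $-t\nu$.

If $\xi\ge0$, then (10) gives $\|w'\|_1\le\|w\|_1+t\nu$. If also $\|w'\|_1<R$, the last $M$ coordinates remain positive, and again $M\xi=\|w'\|_1-\|w\|_1$. $\square$

## 3. The examples and the lower bounds

We first build an example on the nonnegative orthant and then transfer it to the ball.

### 3.1. Description and properties of the example

Fix $q\ge2^{40}$, $T\ge1$ and $N\ge1$. Put

$$\bar t=Tq^N,\qquad A=(1+\bar t)^N,\qquad S_0=2q^{14}N,\qquad G_s=2^{-7-4s}q^{s(s+1)/2}.$$

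Every admissible step is at most $\bar t$. For $L\ge0$, let $\lambda(L)$ be the power of two with

$$\frac1{8(L+1)}<\lambda(L)\le\frac1{4(L+1)},\tag{11}$$

and let $\Gamma$ be the finite set $\{\lambda(L):0\le L\le N\bar t+S_0\}$.

The forest is rooted and is built from chains, reservoirs and timers. Every reservoir carries two labels, a *level* $a>0$ and a *generation* $g\in\{0,\dots,N\}$. Thresholds are zero unless specified.

* **Chains.** A chain is a path $u_1,\dots,u_N$ of vertices of rate $1/2$, where $u_{l+1}$ is a child of $u_l$ and the edge weights are $1/16$. For each $\lambda'\in\Gamma$, each $u_l$ also has a child that is a reservoir of rate $\lambda'$, with edge weight $\lambda'/16$.

* **Reservoirs.** A reservoir of generation $N$ has no children. For a reservoir of generation $g<N$, rate $\lambda$ and level $a$, put
$$c_j=\frac\lambda{16}(1+\lambda)^{-j},\qquad\Theta_j=\frac{a\lambda}4(1+\lambda)^j,$$
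and choose $J\ge0$ with $\Theta_J\ge A$. Its children are timers $z_0,\dots,z_J$ of rate $\lambda$, with edge weights $\lambda c_j$.

* **Timers.** Each of these timers has one child, the first vertex of a new chain, with edge weight $\lambda/16$. That vertex has threshold
$$\frac\lambda{16}c_j\Theta_j=2^{-10}a\lambda^3.\tag{12}$$
The reservoir of rate $\lambda'$ attached to the $l$-th vertex of this chain has generation $g+1$ and level $G_{l+1}a\lambda^4\lambda'$.

The roots and their initial values are:

* an isolated vertex $o$ of rate $1/(8S_0)$, with value $1/2$;
* one reservoir of each rate $\lambda\in\Gamma$, with value $\lambda/2$;
* the first vertex of one chain, called the root chain, with value $1/2$.

The root reservoirs and the reservoirs attached to the root chain have generation $0$, and their level is half their rate. The initial vector $w^0$ vanishes at all vertices other than the roots. Thus $\|w^0\|^2\le7/12$.

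The forest is finite, and we check (6). Since $\sum_{\lambda\in\Gamma}\lambda\le1$, the weights at a chain vertex sum to at most $3/16$. At a timer of rate $\lambda$ they sum to at most $\lambda/8$. Since $\sum_jc_j\le(1+\lambda)/16$, at a reservoir they sum to at most $\lambda/4$. As $\theta\ge0$, (7) gives

$$E(w)\ge\tfrac12\lambda_vw_v^2\quad\text{for all }w\ge0\text{ and all }v.\tag{13}$$

Now take any admissible steps and consider $w^{n+1}=[w^n-t_n(Hw^n+\theta)]_+$, that is,

$$w_v^{n+1}=\Big[(1-t_n\lambda_v)w_v^n+t_n\sum_{u\sim v}\kappa_{uv}w_u^n-t_n\theta_v\Big]_+.\tag{14}$$

From $0\le w^{n+1}\le[(I-t_nH)w^n]_+$ we get $\|w^n\|\le A$ for $n\le N$.

A vertex is a *front* at time $n$ if $w^n$ vanishes at all its strict descendants. A reservoir is *loaded* at time $n$ if it is a front and its value is at least its level.

**Lemma 3.1.** *The sequence (14) has the following properties.*

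1. *If $\theta_v=0$, $k\le n$ and $\lambda_v\sum_{i=k}^{n-1}t_i\le1/4$, then $w_v^n\ge\frac34w_v^k$.*
2. *If $v$ is a front at time $n$ and $u$ is a child of $v$, then $u$ is a front at time $n+1$, and $w_u^{n+1}=t_n[\kappa_{uv}w_v^n-\theta_u]_+$.*

*Proof.* In the first case (14) gives $w_v^{i+1}\ge(1-t_i\lambda_v)w_v^i$, and $\prod_i(1-t_i\lambda_v)\ge1-\lambda_v\sum_it_i$.

In the second case $u$ and its children vanish at time $n$, which gives the formula. Every strict descendant of $u$ vanishes at time $n$ together with all its neighbours, so it remains zero. $\square$

The next lemma is the key step. The starting index $p$ of the ramp is not known when the forest is built.

**Lemma 3.2.** *Let a reservoir $v$ of generation $g<N$, rate $\lambda$ and level $a$ be loaded at time $k$. Suppose that a ramp of order $s\ge2$ starts at $p\ge k$, and that $\lambda\sum_{i=k}^{p-1}t_i\le1/4$. Then, for every $\lambda'\in\Gamma$, some reservoir of generation $g+1$, rate $\lambda'$ and level $G_sa\lambda^4\lambda'$ is loaded at time $p+s+1$.*

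*Proof.* Write $Y^n=w_v^n$, and define

$$Z^k=0,\qquad Z^{n+1}=Z^n+\lambda t_n(Y^n-Z^n)\quad(k\le n\le p).$$

Lemma 3.1(1) gives $Y^i\le\frac43Y^n$ for $k\le i\le n\le p$, and $Y^p\ge\frac34a$. Since $\lambda t_i\le1/4$ for $k\le i<p$,

$$0\le Z^n\le\sum_{i=k}^{n-1}\lambda t_iY^i\le\tfrac13Y^n\qquad(k\le n\le p).$$

Hence $Z^k\le\dots\le Z^{p+1}$. Because $t_p\ge1$,

$$Z^{p+1}\ge Z^p+\tfrac23\lambda Y^p\ge\max\{(1+2\lambda)Z^p,\ a\lambda/2\}.$$

Let $j$ be the least index with $\Theta_j\ge Z^p$. It satisfies $j\le J$, since $Z^p\le A$. If $j=0$, then $Z^{p+1}\ge2\Theta_0$. If $j\ge1$, then $Z^{p+1}\ge\Theta_j(1+2\lambda)/(1+\lambda)$. In either case,

$$Z^n\le\Theta_j\quad(k\le n\le p),\qquad Z^{p+1}\ge(1+\lambda/2)\Theta_j.\tag{15}$$

Let $u_1,\dots,u_N$ be the chain below $z_j$. We claim that, for $k\le n\le p+1$, the timer $z_j$ is a front at time $n$ and has value $c_jZ^n$. This holds for $n=k$, because $v$ is a front. Whenever it holds at time $n$, Lemma 3.1(2) and (12) show that $u_1$ is a front at time $n+1$, with

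$$w_{u_1}^{n+1}=2^{-10}a\lambda^3\,t_n\,[Z^n/\Theta_j-1]_+.\tag{16}$$

For $n\le p$ this is zero by (15), so $z_j$ remains a front. By (14), its new value is $[(1-\lambda t_n)c_jZ^n+\lambda t_nc_jY^n]_+=c_jZ^{n+1}$. The claim follows.

Taking $n=p+1$ in (16), we find that $u_1$ is a front at time $p+2$, with value at least $2^{-11}a\lambda^4t_{p+1}$. Apply Lemma 3.1(2) along the chain as far as $u_{s-1}$, and once more to the reservoir of rate $\lambda'$ attached to $u_{s-1}$. That reservoir is a front at time $p+s+1$, with value at least

$$2^{-11}16^{-(s-1)}a\lambda^4\lambda'\,t_{p+1}\cdots t_{p+s}\ge G_sa\lambda^4\lambda'.$$

The right-hand side is its level. $\square$

### 3.2. The lower bound

**Lemma 3.3.** *For all $(q,T)$-admissible steps and all $n\le N$, the sequence (14) satisfies $E(w^n)\ge2^{-25}/S_0$.*

*Proof.* Let $k$ be the least index below $n$ with $t_k\le q$, and let $k=n$ if there is none. Put

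$$S'=\sum_{i<k}t_i,\qquad S=\sum_{i=k}^{n-1}t_i,\qquad\Pi=\prod_{i<k}\frac{t_i}{16}.$$

Every factor of $\Pi$ is at least $2$, so $\Pi\ge\max\{1,S'/16\}$.

For each $\lambda\in\Gamma$, some reservoir of generation $0$ and rate $\lambda$ is loaded at time $k$, with value $\Pi\lambda/2$. If $k=0$, this is the root reservoir. If $k\ge1$, it is the reservoir attached to the $k$-th vertex of the root chain, by Lemma 3.1(2). We distinguish three cases.

*Case 1: $S\le S_0$ and $S'\le S_0$.* Lemma 3.1(1) gives $w_o^n\ge3/8$. By (13), $E(w^n)\ge2^{-7}/S_0$.

*Case 2: $S\le S_0<S'$.* Take $\lambda=\lambda(S_0)\ge1/(16S_0)$. The corresponding reservoir has value at least $2^{-9}$ at time $k$, and hence at least $2^{-10}$ at time $n$. By (13), $E(w^n)\ge2^{-25}/S_0$.

*Case 3: $S>S_0$.* Lemma 2.1 provides $m$ disjoint ramps of order $s\ge14$ in $\{k,\dots,n-1\}$, where $1\le m\le N$ and $S\le mW$ with $W=4^sq^{s+1}$. Removing these ramps leaves $m+1$ possibly empty intervals. Let $L_0,\dots,L_m$ be the sums of the steps in these intervals, in their natural order, and put $\lambda_i=\lambda(L_i)$.

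Start from the loaded reservoir of rate $\lambda_0$ and level $a_0=\lambda_0/2$. Apply Lemma 3.2 to each ramp in turn, choosing $\lambda'=\lambda_1,\dots,\lambda_m$. The levels satisfy $a_{i+1}=G_sa_i\lambda_i^4\lambda_{i+1}$. After the last ramp, a reservoir of rate $\lambda_m$ and level

$$a_m=\tfrac12G_s^m\lambda_m\prod_{i<m}\lambda_i^5$$

is loaded. By Lemma 3.1(1), its value at time $n$ is at least $\frac34a_m$.

By (11) and the arithmetic-geometric mean inequality,

$$\prod_{i<m}\lambda_i^{-1}\le\big(8(W+1)\big)^m\le(16W)^m,\qquad\lambda_m^{-1}\le16mW\le(16W)^m.$$

Therefore $\lambda_ma_m^2\ge\frac14\big(G_s^2/(16W)^{13}\big)^m$. Since $s\ge14$ and $q\ge2^{40}$,

$$\frac{G_s^2}{(16W)^{13}}=\frac{q^{(s+1)(s-13)}}{2^{34s+66}}\ge2^{6s-26}\ge1.$$

Now (13) gives $E(w^n)\ge9/128$. $\square$

**Theorem 3.4.** *There is an absolute constant $c>0$ with the following property. For all $q,T\ge1$ and every integer $N\ge1$, there exist a matrix $K$ with $\|K\|\le1$, data $y$, a radius $R$, a point $x^0\in B_R$ and a minimizer $x^*$ of (1) with $\|x^0-x^*\|\le1$, such that for every $(q,T)$-admissible step sequence the iteration (5) satisfies*

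$$D(x^n)-D(x^*)\ge\frac{c}{q^{14}N},\qquad0\le n\le N.$$

*Proof.* Increasing $q$ enlarges the admissible class. After adjusting $c$, we may therefore assume $q\ge2^{40}$. Take $H$, $\theta$ and $w^0$ from Section 3.1, and set

$$\Omega=\{w\ge0:\|w\|\le A+1\},\qquad\nu=\max_{w\in\Omega}\|Hw+\theta\|_1,\qquad R=\sqrt d\,(A+1)+\bar t\nu+1.$$

Define $K$ and $y$ by (8), with $M$ to be chosen. Put $x^0=X(w^0)$ and $x^*=X(0)$.

By (9), the entries of $K^*(y-Kx^*)$ lie in $[0,\nu]$ and equal $\nu$ on the support of $x^*$. Hence $\langle K^*(y-Kx^*),x-x^*\rangle\le0$ for all $x\in B_R$. As $D$ is convex, $x^*$ is a minimizer. Moreover,

$$\|x^0-x^*\|^2\le7/12+\|w^0\|_1^2/M\le1$$

for large $M$.

Let $M\ge\sqrt d\,\nu A$. We show by induction that $x^n=X(\tilde w^n)$, where

$$\|\tilde w^n-w^n\|\le\frac{\sqrt d\,\nu}{M}\big((1+\bar t)^n-1\big).\tag{17}$$

If (17) holds for some $n\le N$, then $\tilde w^n\in\Omega$. For $n<N$, Lemma 2.2 then applies, and the choice of $R$ gives $\|\tilde w^{n+1}\|_1<R$. Thus $|\xi|\le\bar t\nu/M$. Comparing (10) with (14), we obtain

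$$\|\tilde w^{n+1}-w^{n+1}\|\le(1+\bar t)\|\tilde w^n-w^n\|+\sqrt d\,\bar t\nu/M,$$

which proves (17) for $n+1$.

Finally, $E$ is $2\nu$-Lipschitz on the convex set $\Omega$. By (9), (17) and Lemma 3.3,

$$D(x^n)-D(x^*)=E(\tilde w^n)\ge\frac{2^{-25}}{S_0}-\frac{2\sqrt d\,\nu^2A}{M}.$$

The last term does not depend on the steps. For large $M$, the right-hand side is at least $2^{-27}/(q^{14}N)$. $\square$

The same example applies to two related methods.

**Corollary 3.5.** *The bound of Theorem 3.4, with the same normalization and the same admissible steps, also holds for the optimality gap of:*

1. *the projected gradient method for $\min_{x\ge0}\|Kx-y\|^2$;*
2. *iterative soft thresholding [4], $x^{n+1}=\mathbb S_{\alpha t_n}(x^n+t_nK^*(y-Kx^n))$, for $\min_x\|Kx-y\|^2+2\alpha\|x\|_1$ with a suitable $\alpha>0$.*

*Proof.* Take $K=H^{1/2}$ and $x^0=w^0$. In the first case take $y=-H^{-1/2}\theta$. In the second take $\alpha=\nu$ and $y=H^{-1/2}(\nu\mathbf 1-\theta)$. For $x^n\in\Omega$, the vector being thresholded is then nonnegative. In both cases the iteration is exactly (14), the minimizer is $0$, and the optimality gap on the orthant is $E$. Lemma 3.3 applies. $\square$

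**Remark 1.** We comment on the scope of Theorem 3.4.

* The problem is fixed before the steps are chosen. The bound therefore covers adaptive rules, every outcome of a randomized rule, and steps optimized with full knowledge of $K$ and $y$.
* The problem depends on $T$, but the lower bound does not. A long first step of prescribed maximal size does not help.
* The constant $c$ obtained here is extremely small. The theorem concerns the order of the rate and is consistent with the savings measured in [6].

### 3.3. The unit ball in polynomial dimension

A simpler example suffices if a factor $N^{o(1)}$ may be lost and the discrepancy never exceeds its initial value. The latter holds for Algorithm 1.1 by Proposition 4.1 below.

**Theorem 3.6.** *For every $q\ge1$ there is $C>0$ with the following property. For every $N\ge2$ there exist a matrix $K$ with $\|K\|\le1$ and at most $N^3e^{C\sqrt{\log N}}$ columns, data $y$, and $x^0\in B_1$, such that every run of (5) with $R=1$, $(q,q)$-admissible steps and $D(x^n)\le D(x^0)$ for all $n\le N$ satisfies*

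$$D(x^n)-\min_{B_1}D\ge N^{-1}e^{-C\sqrt{\log N}},\qquad0\le n\le N.$$

*Proof.* We may assume that $q\ge32$ is an integer. Put

$$s=12+\big\lceil\sqrt{6\log_qN}\,\big\rceil,\qquad S=Nq^{s+1},\qquad\lambda=\frac{2^{-11}}{sS},\qquad\epsilon=2^{-9}\lambda^3.$$

Then $1/\epsilon\le N^3q^{4s+12}<q^{s(s-1)/2}$.

The tree has a root $o$ of rate $\lambda$ and threshold $-\lambda$. For $0\le j\le8S$, attach a path $u_{j,1},\dots,u_{j,s}$ with rates $1/2$ and edge weights $1/16$. The edge from $o$ to $u_{j,1}$ has weight $\lambda^2$. The vertex $u_{j,1}$ has threshold $j\lambda^3/4+\epsilon$, and the other path vertices have threshold $\epsilon$. Condition (6) holds, and $\|Hw+\theta\|_1\le3/4+3\lambda\le1$ whenever $\|w\|_1\le1$.

Use (8) with $R=\nu=1$ and $M=1/\epsilon$, and put $x^0=X(0)$. By Lemma 2.2, $x^n=X(w^n)$, where $w^n$ follows (10) with shifts $\xi_n\ge-\epsilon t_n$. Write $w^n=(z^n,u^n)$, where $z^n$ is the value at $o$. By the hypothesis, (7) and (9),

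$$0\ge E(w^n)\ge\tfrac14\|u^n\|^2-2\lambda z^n.\tag{18}$$

There are at most $9sS$ path vertices, so $\|u^n\|_1\le\sqrt{72\lambda sS}\le1/4$.

Let $k$ be the first index with $t_k>q^s$, or $k=N-1$ if there is none. Then $\sum_{i\le k}t_i\le S$. From (10), $z^{i+1}\le z^i+2\lambda t_i$, so $z^i\le2\lambda S\le1/4$ for $i\le k+1$. Hence $\|w^i\|_1\le1/2$ for these $i$. Lemma 2.2 and (10) now give

$$|\xi_i|\le\epsilon t_i,\qquad z^{i+1}\ge z^i+\lambda t_i/2\qquad(i\le k).$$

Suppose that $t_k>q^s$. By Lemma 2.1, a ramp of order $s$ starts at $p=k-s$. Let $j\le8S$ be the least index with $j\lambda/4\ge z^p$. Then $z^{p+1}\ge(j+1)\lambda/4$.

The thresholds absorb the shifts, so (10) shows that $u_{j,l}$ vanishes up to and including time $p+l$. Let $b_l$ be its value at time $p+l+1$. Then

$$b_1\ge t_{p+1}(\lambda^3/4-2\epsilon)\ge64\epsilon\,t_{p+1},\qquad b_{l+1}\ge t_{p+l+1}(b_l/16-2\epsilon).$$

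Since $q\ge32$, induction gives $b_l\ge64\epsilon$ and $b_{l+1}\ge t_{p+l+1}b_l/32$. Hence $b_s\ge\epsilon q^{s(s-1)/2}>1$, which is impossible in $B_1$.

Therefore $k=N-1$, and $z^n\le1/4$ for all $n\le N$. By (18), $E(w^n)\ge-\lambda/2$, whereas $E=-\lambda$ at the unit vector supported on $o$. The optimality gap is thus at least $\lambda/2$. The number of columns is at most $2^{10}\lambda^{-3}$. Both stated bounds follow from the choice of $s$. $\square$

## 4. Comparison with upper bounds

The upper bounds in this section are known or standard. They show which features of Theorem 3.4 are necessary. The first follows the argument of Beck and Teboulle [2].

**Proposition 4.1.** *Let $F=K$ be linear with $\|K\|\le1$, and let $x^*$ solve (1). For any $\tau_n\ge0$, Algorithm 1.1 makes $D(x^n)$ nonincreasing, and*

$$D(x^N)-D(x^*)\le\frac{\|x^0-x^*\|^2}{N\min\{\gamma_0,\mu(1-\delta)\}}.$$

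*Proof.* For $z\in B_R$, convexity, (3) and the variational inequality for $P_R$ give

$$\begin{aligned}t_n\big(D(x^{n+1})-D(z)\big)&\le2t_n\langle K^*(Kx^n-y),x^{n+1}-z\rangle+\|x^{n+1}-x^n\|^2\\&\le\|x^n-z\|^2-\|x^{n+1}-z\|^2.\end{aligned}$$

Taking $z=x^n$ proves monotonicity. Every trial step not exceeding $1-\delta$ is accepted, so $t_n\ge\min\{\gamma_0,\mu(1-\delta)\}$. Take $z=x^*$ and sum over $n<N$. $\square$

Thus, for fixed parameters and bounded $\tau_n$, the worst-case gap of Algorithm 1.1 on normalized linear problems has exact order $1/N$. No rule obeying (4) with fixed $q$ and $T$ has a better order.

**Remark 2.** The projection is essential. Remove $P_R$ from (5) and use Chebyshev steps, as in Young [14], in increasing order:

$$t_{N-j}=\Big(\sin\frac{j\pi}{2N+1}\Big)^{-2},\qquad j=N,\dots,1.$$

Then $t_0\le4/3$, and consecutive ratios are at most $((j+1)/j)^2\le4$. The polynomial $Q(\lambda)=\prod_n(1-t_n\lambda)$ satisfies

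$$Q(\sin^2\varphi)=\frac{\sin((2N+1)\varphi)}{(2N+1)\sin\varphi}.$$

Hence $\lambda Q(\lambda)^2\le(2N+1)^{-2}$ on $[0,1]$. For any unconstrained minimizer $x^*$, these admissible steps give $D(x^N)-D(x^*)\le\|x^0-x^*\|^2/(2N+1)^2$.

**Remark 3.** Some power of $q$ is necessary. Let $\varrho=1+\sqrt2$ and $N=2^k-1$. Applied to $D/2$ on $B_R$, [3, Theorem 1 and Lemma 6] provides positive steps with sum $\varrho^k-1$ for which (5) satisfies

$$D(x^N)-D(x^*)\le\frac{\varrho}{2\sqrt2}\,N^{-\log_2\varrho}\,\|x^0-x^*\|^2.$$

These steps are admissible with $q=T=\varrho^k$. The exponent $14$ in Theorem 3.4 therefore cannot be replaced by a number below $1-\log_\varrho2\approx0.21$. Conversely, Theorem 3.4 shows that a guarantee of order $N^{-1-\varepsilon}$ requires a growth factor of order at least $N^{\varepsilon/14}$.

## 5. Conclusions

For linear least squares on $\ell_1$ balls, the best worst-case rate of projected gradient steps with a fixed growth factor and a bounded first step is $1/N$, and the method of [6] attains it. Dropping the summability of $\tau_n$ while keeping it bounded, or changing the acceptance test, can improve only the constant. A better exponent requires jumps between consecutive steps that are polynomially large in $N$, or a change of the iteration itself, such as momentum [2].

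Two questions remain open. The best exponent of $q$ lies between $1-\log_\varrho2$ and $14$, and we have not determined it. We also do not know whether the factor $N^{o(1)}$ in Theorem 3.6 can be removed.
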